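\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rough processes as hidden Markov chains]{Hidden Markov chains of polynomial size for rough processes and optimal estimation in arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many states a Markov model needs in order to reproduce $n$ high-frequency observations of a fractional Brownian motion. For every Hurst index $H\in(0,1)$ we construct a hidden Markov chain with $(n/\eps)^C$ states that matches the law of the sample within $\eps$ in total variation. The same holds for the returns of a rough volatility model with leverage. As a consequence, under an arbitrary memoryless observation noise, one can approximate the likelihood and the nonlinear filter in polynomial time, and compute an estimator of $H$ whose risk is within $\eps$ of the exact minimax risk. In additive Gaussian noise, polynomially many states are necessary, and so is hiding them: if $H\ne1/2$ and the state is a function of the past observations, the logarithm of the optimal number of states is of exact order $\log^3n$.
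\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $W^H$ be a fractional Brownian motion and let $\theta=(H,\sigma)$ range over $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$. Szymanski \cite{Szy}, extending Gloter and Hoffmann \cite{GH}, considers the observations
\begin{equation}\label{eq:additive}
Z_i=\sigma W^H_{i/n}+\tau_n\xi_i,\qquad 1\le i\le n,
\end{equation}
where the $\xi_i$ are independent standard Gaussian variables, independent of $W^H$. For $\tau_n$ of order one, the optimal rate for $H$ is $n^{-1/(4H+2)}$, and it is reached by a Whittle estimator built on pre-averaged data.

Model \eqref{eq:additive} is a tractable substitute for models in which the rough process is seen through multiplicative, discrete or otherwise non-Gaussian errors. A general version is the following: conditionally on $W^H$, the observations are independent and
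\begin{equation}\label{eq:channel}
Z_i\ \text{ has density }\ g_i(\,\cdot\mid\sigma W^H_{i/n})
\end{equation}
with respect to some reference measure. The kernels $g_i$ are known but otherwise arbitrary, and may depend on $n$. The motivating example is rough volatility \cite{GJR}, where one observes the log-returns
\begin{equation}\label{eq:price}
Z_i=\int_{(i-1)/n}^{i/n}\Big(\sqrt{v_t}\,dB_t-\tfrac12v_t\,dt\Big),\qquad v_t=\exp(\sigma W^H_t).
\end{equation}
Here $W^H$ is the Mandelbrot--van Ness integral of a Brownian motion $W$, and $B$ is a Brownian motion having correlation $\varrho$ with $W$. We suppose that $|\varrho|\le\varrho_+<1$ and include $\varrho$ in $\theta$.

In \eqref{eq:channel} the likelihood is an $n$-dimensional integral, and in \eqref{eq:price} it is an integral over paths. For a hidden Markov chain it would be a product of matrices. This raises a question that is of interest both for modelling and for inference. How large must a Markov model be if no test can tell it from the rough one?

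\subsection{Main results and organization of the paper}

The standard Markovian approximations replace $W^H$ by about $\log^2n$ Ornstein--Uhlenbeck factors. Storing each factor with $O(\log n)$ digits gives $\exp(O(\log^3n))$ states. We show that a nonlinear construction does much better.

In Section \ref{sec:hidden} we state that the sampled fractional Brownian motion is within $\eps$, in total variation, of a hidden Markov model with
\[
(n/\eps)^{C}\ \text{ states}
\]
(Theorem \ref{thm:main}). In other words, it can be generated from left to right with $O(\log(n/\eps))$ bits of memory, which is the same order as for Brownian motion. Likewise, the rough volatility model \eqref{eq:price} is within $\eps$ of a Gaussian regime-switching model with polynomially many regimes (Theorem \ref{thm:price}). Polynomial growth cannot be avoided (Proposition \ref{prop:lower}).

The chain is explicit. We deduce that there is no gap between statistical and computational optimality in the estimation of $H$, whatever the kernels $g_i$: the exact finite-sample minimax risk is attained within $\eps$ in polynomial time. The likelihood and the conditional law of the latent path are approximated by deterministic polynomial-time algorithms (Theorem \ref{thm:inference}). No smoothness, moment or log-concavity condition is put on the noise.

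In Section \ref{sec:observed} we turn to models whose state is a function of the past observations, as in GARCH-type recursions and recursive filters. For $H\ne1/2$, reproducing \eqref{eq:additive} with such a model takes
\[
\exp\big(c\log^3n\big)\ \text{ states at least,}
\]
however nonlinear the recursion, and this is sharp up to the value of $c$ (Theorem \ref{thm:observed}). The proofs are in Sections \ref{sec:proofmain} to \ref{sec:proofobserved}.

\subsection{Relation to other works}

Efficiency in Gaussian noise is treated in \cite{ST,CM}, and minimax rates for rough volatility in \cite{CHLRS}. A recent LAN result in non-Gaussian noise is \cite{LAN26}. These works identify rates and information bounds in particular models. Theorem \ref{thm:inference} does not evaluate the minimax risk, but it attains it in every model of the form \eqref{eq:channel}. Likelihood inference for latent fractional processes has been carried out by particle methods \cite{CV} and by Markov chain Monte Carlo \cite{BDK}. We know of no earlier polynomial-time guarantee that is valid for arbitrary noise.

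The closest approximation results are the Markovian lifts that go back to Carmona and Coutin \cite{CC}, see also \cite{AE}. Bayer and Breneis \cite{BB1,BB2} obtain an error $e^{-c\sqrt m}$ with $m$ factors, which is the origin of the count $\exp(O(\log^3n))$ above. The upper bound in Theorem \ref{thm:observed} is an application of this known idea. The trees of \cite{HJMS} do not recombine and have exponential size. The cost of long memory in sequence models is also studied in \cite{Song}.

It has long been observed that regime switching can imitate long memory \cite{DI,CF}. Those comparisons concern autocorrelations, scaling of moments or particular estimators, whereas ours concerns the whole law. The distinction between hidden and observed states is that of Cox \cite{Cox}. That generating a process may take less memory than predicting it is known from other examples \cite{LA}.

Our construction combines two existing ideas. The first is multiscale synthesis of fractional Brownian motion \cite{MST}; an approximate left-to-right version is given in \cite{NMW}. The second is the decomposition of a kernel into increasing lower envelopes, due to Kalikow \cite{Kal} and developed in \cite{CFF}. It is closely related to the exact simulation of continuous variables from discrete messages in \cite{LEG}. The new step is a synthesis that has white noise at every scale, together with a count showing that each scale then costs a bounded number of bits on average.

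\section{Hidden states}\label{sec:hidden}

\subsection{Presentation of the model}

We write $\TV(\PP,\QQ)=\sup_A|\PP(A)-\QQ(A)|$, and use the same notation for random vectors. The law of the observations is $\PP^n_\theta$.

\begin{definition}
A law of $(Z_1,\dots,Z_n)$ is a hidden Markov model with $N$ states if there is a Markov chain $S_1,\dots,S_n$ on $N$ states such that, given the chain, the $Z_i$ are independent and the law of $Z_i$ depends only on $i$ and $S_i$.
\end{definition}

Transitions may depend on time. Adding a clock to the state removes this dependence and multiplies $N$ by $n$.

To cover leverage we work with vector processes. Let $\mathcal X$ be the class of centred Gaussian processes $X$ in $\R^d$ with
\[
\E[X_sX_t^\top]=\frac1{2\pi}\int_\R(e^{is\lambda}-1)(e^{-it\lambda}-1)f(\lambda)\,d\lambda ,
\]
where $f(\lambda)=\overline{f(-\lambda)}=\lambda^{-E}M\lambda^{-E}$ for $\lambda>0$. Here $E=\diag(H_\alpha+\frac12)_{\alpha\le d}$ with $H_\alpha\in[H_-,H_+]$, and $M$ is Hermitian with spectrum in a fixed compact subset of $(0,\infty)$. The case $d=1$ gives $\sigma W^H$. Positive constants $c,C$ depend only on these bounds, on $d$ and on $\varrho_+$, and may change from line to line.

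Running times are counted in operations on real numbers. Evaluating an explicit function, or its integral over an interval, counts as one operation. The only integrals in Theorem \ref{thm:main} are Fourier coefficients and values of the Gaussian distribution function.

\subsection{Construction of the chain}

\begin{theorem}\label{thm:main}
Let $X\in\mathcal X$, $n\ge2$ and $0<\eps\le1/2$. There exist a Markov chain $(S_i)_{i\le n}$ with at most $(n/\eps)^C$ states, a map $\mathsf x$ from its states to $\R^d$, and $0<\delta\le\eps n^{-2}$ such that
\[
\TV\Big((X_{i/n})_{1\le i\le n},\ (\mathsf x(S_i)+\delta\,\mathsf u_i)_{1\le i\le n}\Big)\le\eps ,
\]
where the $\mathsf u_i$ are uniform on $[0,1]^d$, independent of each other and of the chain. The initial law, the transition matrices and the map $\mathsf x$ can be computed in $(n/\eps)^C$ operations.
\end{theorem}

Total variation decreases under Markov kernels. The same chain therefore approximates every model \eqref{eq:channel} within $\eps$. The price model depends on the path between observation times and needs a separate statement.

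\begin{theorem}\label{thm:price}
For $n\ge2$ and $0<\eps\le1/2$, the law of the returns \eqref{eq:price} is within $\eps$, in total variation, of a hidden Markov model with at most $(n/\eps)^C$ states in which $Z_i$ is Gaussian given $S_i$. This model can be computed in $(n/\eps)^C$ operations.
\end{theorem}

\subsection{Estimation in arbitrary noise}

In model \eqref{eq:channel}, we count as one operation the evaluation of the average of $g_i(z\mid\cdot)$ over an interval. For the randomized estimator below, we do the same for a uniform draw, a draw from $g_i(\cdot\mid x)$ and an evaluation of the loss. Let $p_\theta$ be the density of $\mathbf Z=(Z_1,\dots,Z_n)$.

\begin{theorem}\label{thm:inference}
Consider model \eqref{eq:channel}, with $n\ge2$ and $0<\eps\le1/2$. The following hold with a constant $C$ that does not depend on the kernels $g_i$.
\begin{enumerate}
\item[(i)] Given $\theta$ and $\mathbf Z$, a deterministic algorithm computes in $(n/\eps)^C$ operations a number $q_\theta(\mathbf Z)$ such that $\E_\theta|q_\theta(\mathbf Z)/p_\theta(\mathbf Z)-1|\le\eps$.
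\item[(ii)] At the same cost it computes a law $\widehat\Pi$ on $\R^n$, in the form of a hidden Markov model together with its marginals, such that $\E_\theta\,\TV(\widehat\Pi,\Pi)\le\eps$. Here $\Pi$ is the conditional law of $(\sigma W^H_{i/n})_{i\le n}$ given $\mathbf Z$.
\item[(iii)] Let $\mathcal L:\Theta\times[H_-,H_+]\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. There is a randomized estimator $\widehat H_n$, computed in $(n\Lambda/\eps)^C$ operations, such that
\[
\sup_{\theta}\E_\theta\,\mathcal L(\theta,\widehat H_n)\le\inf_{\widetilde H}\sup_{\theta}\E_\theta\,\mathcal L(\theta,\widetilde H)+\eps ,
\]
where the infimum is over all estimators, randomized or not.
\end{enumerate}
Statements (i) and (iii) also hold in model \eqref{eq:price}, with $\theta=(H,\sigma,\varrho)$.
\end{theorem}

For instance, take $\mathcal L(\theta,h)=\min\{1,n^{1/(2H+1)}(h-H)^2\}$ and $\eps=1/n$. The running time is polynomial in $n$, and the estimator attains the optimal constant for this loss. Any other polynomial normalization is allowed, as required by the noise at hand. Filtering and prediction are covered by (ii), on taking the kernels $g_i$ uninformative after a given time.

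\subsection{Optimality}

\begin{proposition}\label{prop:lower}
Consider \eqref{eq:additive} with $\theta$ fixed and $0\le\tau_n\le1$. If $\QQ^n$ is a hidden Markov model with $N=o(n^{H/(2H+1)})$ states, then $\TV(\PP^n_\theta,\QQ^n)\to1$.
\end{proposition}

\begin{proof}
Put $t=\lfloor n/2\rfloor$, $k=\lfloor n^{2H/(2H+1)}\rfloor$ and $r=n^{-H/(2H+1)}$. Let $A$ and $A'$ be the averages of the $Z_i$ over $(t-k,t]$ and $(t,t+k]$. Under $\PP^n_\theta$, we have $\E(A-A')^2\le Cr^2$ and the density of $A$ is at most $C$. Under $\QQ^n$, the two averages are independent given $S_t$.

Fix $\eta>0$. By Fubini's theorem, the set
\[
\mathcal G=\bigcup_s\big\{a:\ \QQ^n(|a-A'|\le r/\eta\mid S_t=s)>\eta\big\}
\]
has Lebesgue measure at most $2Nr/\eta^2$. The event $\{|A-A'|\le r/\eta,\ A\notin\mathcal G\}$ has $\QQ^n$-probability at most $\eta$, and $\PP^n_\theta$-probability at least $1-C\eta^2-CNr/\eta^2$. Let $n\to\infty$ and then $\eta\to0$.
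\end{proof}

The logarithm of the optimal number of hidden states is thus of exact order $\log n$. We do not determine the best exponent. The one produced by our proof is large, so Theorem \ref{thm:inference} is a result on complexity and not a numerical recipe.

\section{Observed states}\label{sec:observed}

\begin{definition}
A law of $(Z_1,\dots,Z_n)$ is observation-driven with $N$ states if it is generated as follows. The state $s_0\in\{1,\dots,N\}$ is fixed. Given the past, $Z_i$ is drawn from a law depending only on $i$ and $s_{i-1}$. Then $s_i=T_i(s_{i-1},Z_i)\in\{1,\dots,N\}$, where $T_i$ is a measurable map.
\end{definition}

Such a law is a hidden Markov model with state $(s_{i-1},s_i)$. It has the additional property that the state can be read from the data.

\begin{theorem}\label{thm:observed}
Consider \eqref{eq:additive} with $\theta$ fixed, $H\ne1/2$ and $0\le\tau_n\le1$. There exist $c_\theta,C_\theta>0$ such that the following hold.
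\begin{enumerate}
\item[(i)] If $\QQ^n$ is observation-driven with at most $\exp(c_\theta\log^3n)$ states, then $\TV(\PP^n_\theta,\QQ^n)\to1$.
\item[(ii)] For large $n$, there is an observation-driven law $\QQ^n$ with at most $\exp(C_\theta\log^3n)$ states and $\TV(\PP^n_\theta,\QQ^n)\le1/n$.
\end{enumerate}
\end{theorem}

Rounded linear filters are therefore optimal among all recursions on the data, up to the constant in the exponent. The chain of Theorem \ref{thm:main} escapes this bound because its state contains coarse random decisions about the future of the path.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\subsection{Outline of the proof}

We first generate $X$ from coarse to fine scales by a cascade with $J\asymp\log(n/\eps)$ levels. Each value is a local average of values at the previous level, plus an innovation with a white component of the natural size for that level. We then use the white component to replace every real number sent through the cascade by a discrete message, without changing the law. Finally we run the cascade from left to right and show that the messages in transit fit in $O(J)$ bits.

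By self-similarity we work with $(X_k)_{k\in\Z}$ and rescale at the end. A \emph{contrast} is a finitely supported sequence $\psi$ in $\R^d$ with $\sum_k\psi_k=0$. We set
\[
\langle\psi,x\rangle=\sum_k\psi_k^\top x_k,\qquad\widehat\psi(\omega)=\sum_k\psi_ke^{-ik\omega},\qquad\|\psi\|_*=\sup_\omega\frac{|\widehat\psi(\omega)|}{|\sin(\omega/2)|}.
\]
Note that $\|\psi\|_{\ell^2}\le\|\psi\|_*$. For centred Gaussian sequences, $x\equiv y$ means that their increments have the same law. Equivalently, $\langle\psi,x\rangle$ and $\langle\psi,y\rangle$ have the same variance for every contrast. We have
\begin{equation}\label{eq:var}
\Var\langle\psi,X\rangle=\frac1{2\pi}\int_{-\pi}^\pi\widehat\psi^*F\widehat\psi\,d\omega,\qquad F(\omega)=\sum_{m\in\Z}f(\omega+2\pi m).
\end{equation}
Let $D=\diag(2^{H_\alpha})$. The function $F$ is smooth outside $2\pi\Z$. For $0<|\omega|\le\pi$ and $0\le m\le17$, the form of $f$ gives
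\begin{equation}\label{eq:F}
F(\omega)\succeq\frac{c}{|\omega|}I,\qquad\|F^{(m)}(\omega)\|\le\frac C{|\omega|^{3+m}} .
\end{equation}
Since $2Df(2\lambda)D=f(\lambda)$, we also have
\begin{equation}\label{eq:twoscale}
2DF(2\omega)D=F(\omega)+F(\omega+\pi).
\end{equation}

As $X_0=0$, every linear form in $X_1,\dots,X_n$ is given by a contrast. By \eqref{eq:F}, their covariance matrix is bounded below by $cI$. After rescaling,
\begin{equation}\label{eq:mineig}
\Cov\big((X_{i/n})_{1\le i\le n}\big)\succeq cn^{-2}I .
\end{equation}
We will also use the following standard consequence of Pinsker's inequality:
\begin{equation}\label{eq:gaussTV}
\TV\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le C\|\Sigma^{-1}\|_{\mathrm{op}}\|\Sigma-\Sigma'\|_{\mathrm F}.
\end{equation}

\subsection{A cascade with noise at every scale}

Call a centred Gaussian sequence $(R_k)_{k\in\Z}$ in $\R^d$ \emph{regular} if its law is invariant under the shift by two sites and its covariance $\Gamma$ satisfies
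\[
\Gamma\succeq cI\ \text{ on }\ell^2,\qquad\|\Gamma_{kl}\|\le C(1+|k-l|)^{-16}.
\]
In particular $\Gamma\preceq CI$. For an integer $K\ge10$, define
\[
p(\omega)=\big(1-\sin^{20}(\omega/2)\big)^K=\sum_{|k|\le10K}p_ke^{-ik\omega},\qquad(Px)_k=2\sum_lp_{k-2l}\,x_l .
\]
Since $p(0)=1$ and $p(\pi)=0$, the operator $P$ preserves constants and its transpose preserves contrasts. Moreover,
\begin{equation}\label{eq:adjoint}
\widehat{P^\top\psi}(2\omega)=p(\omega)\widehat\psi(\omega)+p(\omega+\pi)\widehat\psi(\omega+\pi).
\end{equation}

\begin{lemma}\label{lem:cascade}
One can choose constants $K$ and $\vartheta\in(1/2,1)$ such that, for every contrast,
\begin{equation}\label{eq:contract}
\|DP^\top\psi\|_*\le\vartheta\|\psi\|_*,
\end{equation}
and such that the following holds. There exist a centred Gaussian sequence $U$ with $\Var\langle\psi,U\rangle\le C\|\psi\|_*^2$, and regular sequences $R,R'$ independent of $U$, for which
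\[
U\equiv DPU+R,\qquad X\equiv DPU+R'.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: contraction.} Let $\tilde p(\omega)=p(\omega)/|\cos(\omega/2)|$. Dividing \eqref{eq:adjoint} by $|\sin\omega|$ gives
\[
\|P^\top\psi\|_*\le\tfrac12\sup_\omega\big(\tilde p(\omega)+\tilde p(\omega+\pi)\big)\|\psi\|_* .
\]
For any small $\omega_1>0$, we have $\tilde p\le1/\cos(\omega_1/2)$ on $|\omega|\le\omega_1$, and $\tilde p\to0$ uniformly on $\omega_1\le|\omega|\le\pi$ as $K\to\infty$. The supremum therefore tends to $1$. Since $\|D\|\le2^{H_+}<2$, we get \eqref{eq:contract} for large $K$.

\emph{Step 2: definition of $U$.} Choose a constant $b_0\ge\|F(\pi)\|+2$. By \eqref{eq:F}, there is a smooth, even, $2\pi$-periodic function $b>0$ with $b(0)=b_0$ and $bI\preceq F/2$. It can be taken the same throughout $\mathcal X$. Put
\[
G=F-bI\succeq cI,\qquad G_2(\omega)=2DG(2\omega)D .
\]
Let $U$ have stationary increments with spectral density $|1-e^{i\omega}|^2G(\omega)$, so that \eqref{eq:var} holds for $U$ with $G$ in place of $F$. The variance bound follows because $\omega^2\|F(\omega)\|$ is integrable. By \eqref{eq:twoscale},
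\[
G(\omega)-G_2(\omega)=2b(2\omega)D^2-b(\omega)I-F(\omega+\pi).
\]
This function is smooth near $0$, and its value at $0$ is at least $b_0I-F(\pi)\succeq2I$. Hence $G-G_2\succeq I$ on $|\omega|\le\omega_0$, for a constant $\omega_0\in(0,\pi/2)$ that does not depend on $K$.

\emph{Step 3: the remainder.} By \eqref{eq:adjoint} and the $\pi$-periodicity of $G_2$,
\begin{multline}\label{eq:remainder}
\Var\langle\psi,U\rangle-\Var\langle\psi,DPU\rangle\\
=\frac1{2\pi}\int_{-\pi}^\pi\Big(\widehat\psi(\omega)^*r_0(\omega)\widehat\psi(\omega)-\widehat\psi(\omega)^*r_1(\omega)\widehat\psi(\omega+\pi)\Big)d\omega ,
\end{multline}
where $r_0=G-p^2G_2$ and $r_1=p\,p(\cdot+\pi)\,G_2$.

On $|\omega|\le\omega_0$ we have $r_0=(1-p^2)G+p^2(G-G_2)\succeq cI$. On $\omega_0\le|\omega|\le\pi$, the function $(1-\sin^{20}(\omega/2))^2G_2(\omega)$ is bounded by \eqref{eq:F}, so $pG_2\to0$ uniformly there as $K\to\infty$. One of $\omega$ and $\omega+\pi$ always lies in this region modulo $2\pi$, so $r_1\to0$ uniformly everywhere. We fix $K$ so large that $r_0\succeq2c_0I$ and $\|r_1\|\le c_0$ for a constant $c_0>0$.

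The right side of \eqref{eq:remainder} is then a quadratic form on all of $\ell^2$, bounded below by $c_0I$. Its matrix is
\[
\Gamma_{kl}=\check r_0(k-l)-(-1)^l\check r_1(k-l),\qquad\check r(m)=\frac1{2\pi}\int_{-\pi}^\pi r(\omega)e^{im\omega}d\omega .
\]
It is real and symmetric, because both $r_0$ and $r_1$ are Hermitian with $r(-\omega)=\overline{r(\omega)}$, and $\check r_1$ vanishes at odd integers.

The function $1-p^2$ vanishes to order $20$ at $0$, and $p$ vanishes to order $2K\ge20$ at $\pi$. By \eqref{eq:F}, both $r_0$ and $r_1$ are bounded in $C^{16}$, which gives the required decay of $\Gamma_{kl}$. Take $R$ with covariance $\Gamma$. To obtain $R'$, add to $R$ an independent stationary sequence with spectral density $bI$.
\end{proof}

We next write a regular sequence in terms of independent variables, each of which acts on a bounded number of coordinates. We call $u=(k,\alpha)\in\Z\times\{1,\dots,d\}$ a node at site $k$.

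\begin{lemma}\label{lem:sources}
A regular sequence can be represented as
\[
R_u=\sum_wa_{uw}\zeta_w+s_u\zeta'_u,\qquad c\le s_u\le C,
\]
with independent standard Gaussian variables $\zeta_w,\zeta'_u$. Each \emph{source} $w$ has a position $k_w\in\Z$ and an integer length $h_w\ge1$. Saying that $w$ feeds $u$ when $a_{uw}\neq0$, we have:
\begin{enumerate}
\item[(a)] $w$ feeds at most $C$ nodes, all at sites in $[k_w,k_w+h_w]$, and $|a_{uw}|\le Ch_w^{-8}$;
\item[(b)] for each $h$, at most $C$ sources of length $h$ have a given position, and at most $C$ of them feed a given node.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma\succeq2c_1I$ be the covariance. After grouping the sites in pairs, $\Gamma-c_1I$ is block Toeplitz. Its symbol is uniformly positive definite and bounded in $C^2$, and so is the square root of this symbol. The blocks of $(\Gamma-c_1I)^{1/2}$ at distance $m$ from the diagonal are therefore $O(m^{-2})$. Truncating at a large constant distance gives a banded matrix $Q$ such that every row of $\Gamma-c_1I-QQ^\top$ has absolute sum at most $c_1/2$.

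Put $\Xi=\Gamma-QQ^\top$ and $s_u^2=\Xi_{uu}-\sum_{v\ne u}|\Xi_{uv}|\ge c_1/2$. With $\mathsf e_u$ the coordinate vectors, we have
\[
\Gamma=QQ^\top+\sum_{\{u,v\},\,u\ne v}|\Xi_{uv}|(\mathsf e_u\pm\mathsf e_v)(\mathsf e_u\pm\mathsf e_v)^\top+\diag(s_u^2),
\]
where the sign is that of $\Xi_{uv}$. Take one source of constant length for each column of $Q$. Take one source for each pair $\{u,v\}$; if its sites are $k\le l$, give it position $k$ and length $1+l-k$. Since $|\Xi_{uv}|\le C(1+l-k)^{-16}$, both properties hold.
\end{proof}

Let $J=\lceil C_0\log(n/\eps)\rceil$, where $C_0\ge1$ is a large constant. Let $R^0,\dots,R^{J-1}$ be independent, with $R^0$ distributed as $R'$ and the others as $R$. Iterating Lemma \ref{lem:cascade} gives
\[
X\equiv\sum_{j<J}(DP)^jR^j+(DP)^JU .
\]
Delete from $R^j$ all sources of length greater than $2^J$, and call the result $\widetilde R^j$. The deleted part is independent of $\widetilde R^j$. The rows of its covariance have absolute sums at most $C2^{-15J}$. Define the cascade
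\begin{equation}\label{eq:cascade}
x^J=0,\qquad x^j=Px^{j+1}+D^j\widetilde R^j\quad(0\le j<J).
\end{equation}
Then $X\equiv x^0+x'$, where $x'$ is independent of $x^0$. By \eqref{eq:contract}, $\Var\langle\psi,x'\rangle\le C\vartheta^{2J}\|\psi\|_*^2$. The difference between sites $i\le n$ and $0$ is a contrast of norm at most $2n$. For $C_0$ large, \eqref{eq:gaussTV} therefore yields
\begin{equation}\label{eq:truncation}
\TV\big((X_i)_{1\le i\le n},\,(x^0_i-x^0_0)_{1\le i\le n}\big)\le Cn^3\vartheta^{2J}\le\eps/3 .
\end{equation}

\subsection{Discrete messages}

\begin{lemma}\label{lem:channel}
Let $a\in\R$ and $s,\beta>0$. For $x\in\R$ and $m\ge0$, let $z_m(x)$ be the integer $z$ such that $x\in\beta3^{-m}[z-\frac12,z+\frac12)$. There exist a random integer $\kappa\ge0$ and probability laws $\nu_{m,z}$, none of which depend on $x$, such that
\[
\PP(\kappa>m)\le\frac{|a|\beta}s\,3^{-m},\qquad\sum_{m\ge0}\PP(\kappa=m)\,\nu_{m,z_m(x)}=\mathcal N(ax,s^2)\quad\text{for all }x .
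\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,s^2)$. Let $\varphi_{m,z}(y)$ be the infimum of $\varphi(y-ax')$ over $x'$ in the cell of order $m$ and index $z$, that is,
\[
\varphi_{m,z}(y)=\varphi\big(|y-a\beta3^{-m}z|+|a|\beta3^{-m}/2\big).
\]
Its mass is $\mu_m=\PP\big(|\mathcal N(0,1)|\ge|a|\beta3^{-m}/(2s)\big)$, which does not depend on $z$.

The cells are nested. Hence $z_m(x)$ determines $z_{m-1}(x)$, and $\varphi_{m,z_m(x)}$ increases to $\varphi(\cdot-ax)$ as $m\to\infty$. Set $\PP(\kappa\le m)=\mu_m$, and let $\nu_{m,z_m(x)}$ have density proportional to $\varphi_{m,z_m(x)}-\varphi_{m-1,z_{m-1}(x)}$. The second term is omitted for $m=0$. The sum then telescopes.
\end{proof}

We regard \eqref{eq:cascade} as a directed network. Its vertices are the nodes $(j,k,\alpha)$ with $0\le j<J$, which carry the values $x^j_{k,\alpha}$, and the remaining sources of each level, which carry the values $\zeta_w$. Set $A=10K+1$. The node $(j,k,\alpha)$ has two kinds of incoming edges $e$, to which we attach parameters $(a_e,s_e,\beta_e)$.
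\begin{itemize}
\item \emph{Interpolation edges} come from $(j+1,l,\alpha)$, for $|k-2l|<A$ and $j+1<J$. We set
\[
a_e=2p_{k-2l},\qquad s_e=c_22^{jH_\alpha},\qquad\beta_e=2^{jH_\alpha}.
\]
\item \emph{Source edges} come from the sources $w$ of level $j$ that feed $u=(k,\alpha)$. We write $h_e=h_w$ and $\zeta_e=\zeta_w$, and set
\[
a_e=2^{jH_\alpha}a_{uw},\qquad s_e=c_22^{jH_\alpha}/h_e,\qquad\beta_e=h_e .
\]
\end{itemize}
By Lemma \ref{lem:sources}(b), we can fix $c_2>0$ so that $\sum_es_e^2\le\frac124^{jH_\alpha}s_u^2$ at every node. We share the white noise of the node among its incoming edges. Given the values $x_e$ at the tails of these edges, the value of the node is then
\begin{equation}\label{eq:node}
\sum_ey_e+y',\qquad y_e\sim\mathcal N(a_ex_e,s_e^2),\qquad y'\sim\mathcal N\Big(0,\,4^{jH_\alpha}s_u^2-\sum_es_e^2\Big),
\end{equation}
with independent terms.

Now apply Lemma \ref{lem:channel} on every edge. The tail draws $\kappa_e$ and sends the \emph{message} $(\kappa_e,z_e)$, where $z_e=z_{\kappa_e}(x_e)$. The head draws $y_e$ from $\nu_{\kappa_e,z_e}$. The $\kappa_e$ are independent of each other and of the $\zeta_w$.

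Every vertex has finitely many ancestors, and $\kappa_e$ affects only the head of $e$ and its descendants. By induction over the levels, the values of the vertices have exactly the same joint Gaussian law as in \eqref{eq:cascade}.

We call the message $(0,0)$ \emph{blank}. On all edges $|a_e|\beta_e/s_e\le C$, and on source edges this ratio is at most $Ch_e^{-6}$. Therefore $\E\exp(\kappa_e)\le C$, and for a source edge
\begin{equation}\label{eq:blank}
\PP(e\text{ is not blank})\le\PP(\kappa_e>0)+\PP(|\zeta_e|\ge h_e/2)\le Ch_e^{-6}.
\end{equation}

\subsection{Size of the memory}

Give the node $(j,k,\alpha)$ the time $2^j(k-A)$, and a source $w$ of level $j$ the time $2^j(k_w-A)$. Order the vertices by time. Finitely many vertices share each time; among them we put the sources first and otherwise use a fixed order. Along an interpolation edge, time increases by $2^j(k-2l+A)>0$. Hence every edge goes forward in this order.

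A \emph{cut} is a position between two consecutive vertices. The \emph{memory} at a cut is the family of messages on the edges that cross it.

\begin{lemma}\label{lem:memory}
At every cut, the memory can be recovered from a random binary word whose length $\mathsf L$ satisfies $\E e^{c\mathsf L}\le e^{CJ}$. The decoding map depends only on the cut, and its cost is polynomial in $2^J$ and in the length of the word.
\end{lemma}

\begin{proof}
Let $t$ be the time of the vertex just before the cut, and put $k_j=\lfloor2^{-j}t\rfloor$. An interpolation edge into level $j$ that crosses the cut satisfies $2^{j+1}(l-A)\le t\le2^j(k-A)$. This forces $|l-k_{j+1}|\le A+1$, so there are at most $C$ such edges per level. By Lemma \ref{lem:sources}, at most $Ch$ source edges of length $h$ cross the cut at each level. Below, only edges that cross the cut are considered.

\emph{Step 1: differences between levels.} For each level $j<J$, each coordinate $\alpha$, and each interpolation edge $e$ with tail $(j+1,l,\alpha)$, put
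\[
\Delta_{j,\alpha}=2^{-jH_\alpha}\big(x^j_{k_j,\alpha}-x^{j+1}_{k_{j+1},\alpha}\big),\qquad
\Delta_e=2^{-jH_\alpha}\big(x^{j+1}_{l,\alpha}-x^{j+1}_{k_{j+1},\alpha}\big).
\]
Since $P$ preserves constants, each of these variables equals $\langle\psi,D^{-j}x^{j+1}\rangle$ for a contrast with $\|\psi\|_*\le C$, plus $\widetilde R^j_{k_j,\alpha}$ in the first case. Moreover
\[
D^{-j}x^{j+1}=\sum_{i>j}D(DP)^{i-j-1}\widetilde R^i .
\]
By \eqref{eq:contract}, a variable of level $j$ is thus a sum over $i\ge j$ of linear forms in $\widetilde R^i$, with standard deviations at most $C\vartheta^{i-j}$. Two variables of levels $j$ and $j'$ have covariance at most $C\vartheta^{|j-j'|}$ in absolute value. The centred Gaussian vector $\Delta$ formed by all these variables has dimension at most $CJ$ and covariance at most $CI$. Hence
\begin{equation}\label{eq:Delta}
\E e^{c|\Delta|^2}\le e^{CJ}.
\end{equation}

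\emph{Step 2: the code.} We write an integer $m$ in a self-delimiting code of length at most $C\log(2+|m|)$. Let $\iota_{j,\alpha}=\lfloor2^{-jH_\alpha}x^j_{k_j,\alpha}\rfloor$, so that $\iota_{J,\alpha}=0$. The word lists the following.
\begin{itemize}
\item For each $j<J$ and $\alpha$, the integer $\iota_{j,\alpha}-\lfloor2^{H_\alpha}\iota_{j+1,\alpha}\rfloor$, which equals $\Delta_{j,\alpha}+O(1)$. These integers determine all the $\iota_{j,\alpha}$.
\item For each interpolation edge into level $j$, three integers. The first is $z_0(x_e)-\lfloor2^{H_\alpha}\iota_{j+1,\alpha}\rfloor$, which equals $\Delta_e+O(1)$. The second is $\kappa_e$. The third is $z_e-3^{\kappa_e}z_0(x_e)$, whose absolute value is at most $3^{\kappa_e}$.
\item For each level, the source edges that are not blank, followed by an end marker. Each is described by $h_e$, by its rank among the at most $Ch_e$ edges of that length, and by its message. Here $|z_e|\le3^{\kappa_e}|\zeta_e|+1$.
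\end{itemize}
This word determines the memory. Its length satisfies
\begin{equation}\label{eq:length}
\mathsf L\le C\Big(J+|\Delta|^2+\sum_{e\text{ interpolation}}\kappa_e+\sum_{e\text{ source}}\chi_e\Big),
\end{equation}
where $\chi_e=(1+\log h_e+\kappa_e+|\zeta_e|)\mathbf 1_{\{e\text{ is not blank}\}}$.

\emph{Step 3: exponential moments.} The first sum in \eqref{eq:length} has at most $CJ$ independent terms, so its exponential has mean at most $e^{CJ}$. For a source edge, \eqref{eq:blank} and the Cauchy--Schwarz inequality give
\[
\E\exp(\chi_e/2)\le1+Ch_e^{-3}h_e^{1/2}.
\]
Let $C_1\ge1$ bound the number of edges leaving a source. Edges from different sources have independent $\chi_e$. Applying H\"older's inequality to the edges of each source, we get
\[
\E\exp\Big(\frac1{2C_1}\sum_e\chi_e\Big)\le\prod_e\big(1+Ch_e^{-5/2}\big)\le\exp\Big(CJ\sum_{h\ge1}h\cdot h^{-5/2}\Big)\le e^{CJ}.
\]
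A last application of H\"older's inequality combines these two bounds with \eqref{eq:Delta} and \eqref{eq:length}.
\end{proof}

\subsection{Completion of the proof}

\emph{Step 1: a finite network.} Keep only the nodes $(0,i,\alpha)$ with $0\le i\le n$ and their ancestors. The nodes kept at level $j$ have sites in $[-A,n2^{-j}+A]$, and each has at most $C2^J$ incoming edges. There are thus at most $e^{CJ}$ vertices and edges. The memory of this network just after a vertex is a restriction of the memory of the full network at the same cut.

Let $L$ be a large integer constant. Call a memory \emph{admissible} if it is obtained by decoding a word of length at most $LJ$. At each cut there are at most $2^{LJ+1}$ admissible memories, and they can be listed in $e^{O(J)}$ operations.

The variables $\zeta_w$, $y_e$ and $y'$ are centred Gaussian with variance at most $e^{CJ}$. By Lemma \ref{lem:memory} and a union bound, we can fix $L$ such that, with probability at least $1-e^{-J}$, the following event $\mathcal A$ occurs: all memories are admissible, all $\kappa_e$ are at most $LJ$, and all $|\zeta_w|,|y_e|,|y'|$ are at most $e^{LJ}$. From now on, constants may depend on $L$.

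\emph{Step 2: the chain.} Let $\delta=c_3\eps n^{-2}$ and $\rho=e^{-L'J}$, where $c_3\le1$ and $L'$ are constants chosen below. We process the vertices in order, using an accumulator with values in $\rho\Z$.

At a node, we treat the incoming edges one at a time. We draw $y_e$ from the message, round it to $\rho\Z$, add it to the accumulator, and erase the message. We then add the rounded $y'$. At a source, we simply draw and round $\zeta_w$. In both cases, we next treat the outgoing edges one at a time, drawing $\kappa_e$ and writing the message with the accumulator in place of $x_e$. The accumulator is then cleared.

Two further registers hold the computed vector $x^0_0$ and the latest computed vector $x^0_i$. The procedure moves to a cemetery state if a draw exceeds the bounds in $\mathcal A$. It does the same if the stored messages are not a restriction of an admissible memory for the cut before or after the current vertex.

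Each elementary step uses only the current contents and one fresh draw, so these contents form a Markov chain. It has at most $e^{CJ}$ states at each of its at most $e^{CJ}$ steps. By the formulas in the proof of Lemma \ref{lem:channel}, its transition probabilities are explicit in terms of the Gaussian distribution function.

Let $S_i$ be the state just after the last node $(0,i,\alpha)$ has been processed. The initial law and transition matrices of $(S_i)$ are products of elementary matrices. They are computed in $e^{CJ}\le(n/\eps)^{C'}$ operations.

Let $\widetilde X_i$ have coordinates $n^{-H_\alpha}(x^0_{i,\alpha}-x^0_{0,\alpha})$, and let $[\,\cdot\,]$ denote rounding down to $\delta\Z^d$. Define $\mathsf x(S_i)$ as $[\widetilde X_i]$ evaluated from the registers, and as $0$ at the cemetery.

\emph{Step 3: rounding errors.} Couple the chain with the exact network by using the same draws for as long as all messages agree. On $\mathcal A$, up to the first disagreement, the accumulator is within $e^{CJ}\rho$ of the exact value of the current vertex. Errors do not build up from one vertex to the next, because \eqref{eq:node} is generated from the messages alone.

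A first disagreement on $\mathcal A$ therefore requires some exact value $x_e$ to lie within $e^{CJ}\rho$ of an endpoint of a cell of length $\beta_e3^{-LJ}\ge3^{-LJ}$. Each $x_e$ is Gaussian with variance at least $c$. The probability of this event, summed over the edges, is at most $e^{C'J}\rho$. The same argument applies to the coordinates of $\widetilde X_i$, whose variances are at least $cn^{-2}$, and to the grid $\delta\Z$. For $L'$ large we obtain
\begin{equation}\label{eq:coupling}
\PP\big(\mathsf x(S_i)=[\widetilde X_i]\text{ for all }i\big)\ge1-2e^{-J}\ge1-\eps/3 .
\end{equation}

\emph{Step 4: conclusion.} Let $\mathsf p$ be the density of $(X_{i/n})_i$ and $\bar{\mathsf p}$ the density of $([X_{i/n}]+\delta\mathsf u_i)_i$. The latter is the average of $\mathsf p$ over the cells of the grid. Averaging one coordinate at a time and using \eqref{eq:mineig}, we get
\[
\|\mathsf p-\bar{\mathsf p}\|_{L^1}\le\delta\sum_{r\le dn}\|\partial_r\mathsf p\|_{L^1}\le C\delta n^2\le\eps/3
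\]
for $c_3$ small. Together with \eqref{eq:truncation} and \eqref{eq:coupling}, this proves Theorem \ref{thm:main}. \qed

\section{Proof of Theorems \ref{thm:price} and \ref{thm:inference}}

In both proofs it is enough to reach an error $C\eps$.

\subsection{Proof of Theorem \ref{thm:price}}

Let $\gamma^2=(1-\varrho_+^2)/2$ and write
\[
B=B'+\gamma W'',\qquad B'=\varrho W+(1-\varrho^2-\gamma^2)^{1/2}W',
\]
with independent Brownian motions $W,W',W''$. The pair $X=(\sigma W^H,B')$ has spectral density
\[
\mathsf f\,\mathsf f^*+(1-\varrho^2-\gamma^2)\lambda^{-2}\diag(0,1),\qquad\mathsf f=\big(\sigma d_H(i\lambda)^{-H-1/2},\ \varrho(i\lambda)^{-1}\big)^\top,
\]
where $d_H^2=\Gamma(2H+1)\sin(\pi H)$. The corresponding matrix $M$ is bounded and has determinant at least $\sigma^2d_H^2\gamma^2$. Hence $X\in\mathcal X$.

Given $X$, the returns are independent with laws $\mathcal N(I_i-V_i/2,\gamma^2V_i)$. Here $V_i=\int v_t\,dt$ and $I_i=\int\sqrt{v_t}\,dB'_t$, both over $[(i-1)/n,i/n]$.

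Put $m=n/\eps$, and let $n'$ be a multiple of $n$ between $m^L$ and $2m^L$, for a large constant $L$. By It\^o's isometry, the left-point Riemann sums for $V_i$ and $I_i$ on the grid of mesh $1/n'$ have $L^2$ error at most $C(n')^{-H_-}$. By Gaussian concentration, $\sup_{t\le1}|X_t|\le C\log m$ outside an event of probability $\eps$. In that case $m^{-C}\le v_t\le m^C$, with $C$ independent of $L$.

Apply Theorem \ref{thm:main} with $n'$ in place of $n$. We can couple the chain with $X$ so that, with probability at least $1-\eps$, every coordinate of every $\mathsf x(S_k)-X_{k/n'}$ is at most $(n')^{-2}$ in absolute value. Add to the state the two running Riemann sums computed from the $\mathsf x(S_k)$. Round them at each step to multiples of $(n')^{-2}$, clip them at $\pm(n')^2$, and reset them after each time $i/n$.

Observed at the times $i/n$, this is a Markov chain with polynomially many states in $m$. Its state contains approximations $\widehat V_i,\widehat I_i$. Outside an event of probability $C\eps$, they satisfy
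\[
\max_i\big(|\widehat V_i-V_i|+|\widehat I_i-I_i|\big)\le m^C(n')^{-H_-},\qquad\min_iV_i\ge m^{-C},
\]
again with $C$ independent of $L$. Let the chain emit a Gaussian variable with mean $\widehat I_i-\widehat V_i/2$ and variance $\gamma^2\max\{\widehat V_i,(n')^{-2}\}$. We have
\[
\TV\big(\mathcal N(a,V),\mathcal N(a',V')\big)\le C\big(|a-a'|V^{-1/2}+|V-V'|V^{-1}\big).
\]
Summing over $i$ and taking $L$ large completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:inference}}

Let $\QQ_\theta$ be the hidden Markov model given by Theorem \ref{thm:main} or Theorem \ref{thm:price}, and let $q_\theta$ be its density. In model \eqref{eq:channel}, the emission density in state $s$ is the average of $g_i(z\mid\cdot)$ over $[\mathsf x(s),\mathsf x(s)+\delta]$.

The forward recursion computes $q_\theta(\mathbf Z)$ exactly in $O(nN^2)$ operations, where $N$ is the number of states. Moreover $\E_\theta|q_\theta/p_\theta-1|\le2\TV(\PP^n_\theta,\QQ_\theta)\le2\eps$. This proves (i).

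Given $\mathbf Z$, the hidden chain is again Markov, and the forward--backward recursion gives its transitions and marginals. Given the chain and $\mathbf Z$, the latent values are independent, with densities proportional to $g_i(Z_i\mid\cdot)$ on their cells. This defines $\widehat\Pi$. If two joint laws are within $\eps$ in total variation, their conditional laws are within $2\eps$ on average. This proves (ii).

For (iii), note that the entries of the covariance of $X$ on $[0,1]$ are Lipschitz in $\theta$. By \eqref{eq:mineig} and \eqref{eq:gaussTV}, the laws of $(X_{i/n})_i$ under $\theta$ and $\theta'$ are within $Cn^3|\theta-\theta'|$. The same bound holds for $\PP^n_\theta$ and $\PP^n_{\theta'}$ in model \eqref{eq:channel}. In model \eqref{eq:price}, the previous proof shows that $\PP^n_\theta$ is within $C\eps$ of the image of the law of $(X_{k/n'})_k$ under a kernel that does not depend on $\theta$. The bound becomes $C\eps+C(n')^3|\theta-\theta'|$.

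At a cost $C\eps$ in risk, we may therefore restrict $\theta$ to a grid $\Theta'$ of size $(n\Lambda/\eps)^C$, restrict the values of estimators to a grid of mesh $\eps/\Lambda$, and replace $\PP^n_\theta$ by $\QQ_\theta$. Let $\mathcal R$ be the minimax risk of this reduced problem. In it, the Bayes rule for any prior can be evaluated exactly in polynomial time, and its Bayes risk is at most $\mathcal R$.

We now use the multiplicative weights method of \cite{FS}. Let $T=\lceil\eps^{-2}\log(2|\Theta'|)\rceil$. At round $r=1,\dots,T$, let $h_r$ be the Bayes rule for the prior
\[
\pi_r(\theta)\propto\exp\Big(\eps\sum_{s<r}\ell_s(\theta)\Big).
\]
For each $\theta\in\Theta'$, draw a fresh sample $\mathbf Z^{r,\theta}$ from $\QQ_\theta$ and set $\ell_r(\theta)=\mathcal L(\theta,h_r(\mathbf Z^{r,\theta}))$. Applying $e^x\le1+x+x^2$, valid on $[0,1]$, to the sum of the weights gives
\[
\sum_{r\le T}\ell_r(\theta)\le\sum_{r\le T}\sum_{\theta'}\pi_r(\theta')\ell_r(\theta')+\eps T+\eps^{-1}\log|\Theta'|\qquad\text{for all }\theta\in\Theta' .
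\]
Given the earlier rounds, the inner sum has mean equal to the Bayes risk of $\pi_r$, hence at most $\mathcal R$. Let $\widehat H_n=h_r(\mathbf Z)$ with $r$ uniform on $\{1,\dots,T\}$. Its risk at $\theta$ in the reduced problem is $T^{-1}\E\sum_r\ell_r(\theta)\le\mathcal R+2\eps$. \qed

\section{Proof of Theorem \ref{thm:observed}}\label{sec:proofobserved}

\subsection{Introduction and notations}

In this section constants may depend on $\theta$, and $n$ is large. Put $\Psi(x)=1-e^{-x}$ if $H<1/2$, and $\Psi(x)=e^{-x}-1+x$ if $H>1/2$. By scaling, there is $c_H>0$ such that
\begin{equation}\label{eq:laplace}
t^{2H}=c_H\int_0^\infty\Psi(at)\,a^{-2H-1}da,\qquad t\ge0 .
\end{equation}

For the lower bound, we show that the forecast of the next block of data has of the order of $\log^2n$ degrees of freedom, each of which must be stored with polynomial accuracy. As in \cite{Szy}, we pre-average the data to control the noise.

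Set $k=\lceil n^{3/4}\rceil$ and $\ell=\lfloor n^{1/200}\rfloor$. Cut the sample into blocks of length $k(\ell+1)$ and discard the incomplete one. There are at least $n^{1/5}+1$ blocks. At the boundary $t$ between two blocks, define
\[
\bar Z_j=\frac1k\sum_{r=1}^kZ_{t+jk+r},\qquad Y_j=(n/k)^H(\bar Z_{j+1}-\bar Z_j).
\]
Then $\Var Y_j\le\sigma^2+2(n/k)^{2H}/k\le C$. For $0\le j<\ell$, the variable $Y_j$ depends only on the block after $t$, and $Y_{-j-2}$ only on the block before $t$.

\subsection{Key lemma}

\begin{lemma}\label{lem:forecast}
There is a set $\mathcal J\subset\{0,\dots,\ell-1\}$ with $|\mathcal J|\asymp\log^2n$ such that $Y=(Y_j)_{j\in\mathcal J}$ and $\mu=\E[Y\mid Z_1,\dots,Z_t]$ satisfy
\[
\Cov(Y)\preceq\ell I,\qquad\Cov(\mu)\succeq\ell^{-33}I .
\]
\end{lemma}

\begin{proof}
Put $\lambda_j=j+5/2$. Starting from $\lceil\sqrt\ell\rceil$, select each time the first index for which $\lambda_j$ has grown by a factor at least $e^{1/\log\ell}$, and stop before $\ell$. Each factor is at most $e^{2/\log\ell}$, so the resulting set has $|\mathcal J|\asymp\log^2\ell$. The first bound follows, since the trace of $\Cov(Y)$ is at most $C|\mathcal J|$.

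The noise does not contribute to $\Cov(Y_i,Y_{-j-2})$. This covariance is the average over $r,r'\le k$ of $\sigma^2\gamma_H(i+j+2+(r-r')/k)$, where by \eqref{eq:laplace}, for $x>1$,
\[
\gamma_H(x)=\frac{(x+1)^{2H}-2x^{2H}+(x-1)^{2H}}2=\pm c_H\int_0^\infty e^{-ax}\,\frac{\cosh a-1}{a^{2H+1}}\,da .
\]
The average of $e^{-a(r-r')/k}$ is at least $1$. Substitute $z=e^{-a}$ and use $a^{-2H-1}\ge z^4$. For a unit vector $u\in\R^{\mathcal J}$, with $Y'=(Y_{-j-2})_{j\in\mathcal J}$ and $q(z)=\sum_{j\in\mathcal J}u_jz^{j+2}$, we obtain
\[
|\Cov(u^\top Y,u^\top Y')|\ge c\int_0^1q(z)^2(1-z)^2dz\ge c\,\ell^{-4}\int_0^1q(z)^2dz .
\]
The last step uses $\sup_{[0,1]}q^2\le(\deg q+1)^2\int_0^1q^2$, which follows from the expansion in Legendre polynomials.

Now $\int_0^1q^2=u^\top\mathsf Cu$ for the Cauchy matrix $\mathsf C=((\lambda_i+\lambda_j)^{-1})_{i,j\in\mathcal J}$. Cauchy's determinant formula and $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$ give
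\[
(\mathsf C^{-1})_{ii}=2\lambda_i\prod_{j\ne i}\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2\le2\lambda_i\prod_{r\ge1}\coth^4\Big(\frac r{2\log\ell}\Big)\le C\ell^{1+\pi^2}.
\]
The smallest eigenvalue of $\mathsf C$ is at least the reciprocal of the trace of $\mathsf C^{-1}$. Hence $|\Cov(u^\top Y,u^\top Y')|\ge\ell^{-16}$.

Since $Y'$ is a function of the past, we may replace $Y$ by $\mu$ in this covariance. As $\Var(u^\top Y')\le\ell$, the Cauchy--Schwarz inequality yields $\Var(u^\top\mu)\ge\ell^{-33}$.
\end{proof}

\subsection{Proof of the lower bound}

Let $\QQ^n$ be observation-driven with $N$ states. We use the Hellinger distance $\mathsf h$, normalized by $\mathsf h^2=1-\int\sqrt{pq}$. Let $\mathsf h_b$ be the distance between the conditional laws of block $b$ given the past, under $\PP^n_\theta$ and under $\QQ^n$. The second of these laws depends on the past only through the state.

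Let $b\ge2$, and consider two pasts that lead to the same state and both satisfy $\mathsf h_b\le\ell^{-18}$. Their conditional laws under $\PP^n_\theta$ are within $2\ell^{-18}$ of each other. Under these two laws, $Y$ is Gaussian with means $\mu,\mu'$ and a common covariance bounded by $\ell I$. Therefore
\[
1-\exp\big(-|\mu-\mu'|^2/(8\ell)\big)\le4\ell^{-36},
\]
that is, $|\mu-\mu'|\le C\ell^{-35/2}$. On the event $\{\mathsf h_b\le\ell^{-18}\}$, the vector $\mu$ thus lies in one of $N$ fixed cubes of side $C\ell^{-35/2}$. By Lemma \ref{lem:forecast}, its density is at most $\ell^{33|\mathcal J|/2}$. Hence
\[
\PP^n_\theta(\mathsf h_b\le\ell^{-18})\le N(C/\ell)^{|\mathcal J|}\le N\exp(-c\log^3n).
\]
If $c_\theta$ is small, this tends to $0$ uniformly in $b$. By Markov's inequality, with probability tending to one, at least half of the blocks $b\ge2$ have $\mathsf h_b>\ell^{-18}$. In that case
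\[
\sum_b\mathsf h_b^2\ge\tfrac12n^{1/5}\ell^{-36}\ge\tfrac12n^{1/50}.
\]

We conclude with the usual Hellinger criterion for separation, see \cite[Chapter V]{JS}. Let $\mathcal D$ be the density with respect to $\PP^n_\theta$ of the absolutely continuous part of $\QQ^n$, both restricted to the complete blocks. The square root of the factor of $\mathcal D$ for block $b$ has conditional mean $1-\mathsf h_b^2\le\exp(-\mathsf h_b^2)$. Hence $\E_\theta[\mathcal D^{1/2}\exp(\sum_b\mathsf h_b^2)]\le1$, and
\[
1-\TV(\PP^n_\theta,\QQ^n)\le\E_\theta\min\{1,\mathcal D\}\le\PP^n_\theta\Big(\sum_b\mathsf h_b^2<\tfrac12n^{1/50}\Big)+\exp\big(-\tfrac12n^{1/50}\big).
\]
The right side tends to $0$, which proves (i). \qed

\subsection{Proof of the upper bound}

Put $a=e^u$ in \eqref{eq:laplace}. Uniformly in $t\in[0,1]$, the integrand is analytic on $|\operatorname{Im}u|\le1$ and bounded there by $Ce^{-c|\operatorname{Re}u|}$. For such a function, the trapezoidal rule with step $h\le1$, restricted to $|u|\le R$, has error at most $C(e^{-2\pi/h}+e^{-cR})$, see \cite[Theorem 5.1]{TW}. So a positive combination of $m\le C\log^2n$ functions $\Psi(a_jt)$ is within $n^{-10}$ of $\sigma^2t^{2H}$ on $[0,1]$.

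Up to a positive factor, $\Psi(at)$ is the variogram of a stationary Ornstein--Uhlenbeck process if $H<1/2$, and of its integral if $H>1/2$. In \eqref{eq:additive}, replace $\sigma W^H$ by the corresponding sum of $m$ independent processes, minus its value at time $0$. This gives a Gaussian vector $\mathbf Z'$ generated by a linear state-space model of dimension $m+1$. By \eqref{eq:mineig} and \eqref{eq:gaussTV}, we have $\TV(\mathbf Z,\mathbf Z')\le Cn^{-7}$ and $\Cov(\mathbf Z')\succeq cn^{-2}I$.

The forecasts $\E[Z'_j\mid Z'_1,\dots,Z'_i]$, $j>i$, span a space of dimension at most $m+1$. Let the random vector $w_i$ be an orthonormal basis of this space, and let $\eta_i$ be the standardized innovations of $\mathbf Z'$. Then
\[
Z'_i=a_i^\top w_{i-1}+\varsigma_i\eta_i,\qquad w_i=A_iw_{i-1}+b_i\eta_i ,
\]
with $\varsigma_i>0$. Orthonormality gives $|a_i|\le C$ and $\|A_i\|_{\mathrm{op}}\le1$.

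Run the same recursion with the same $\eta_i$, but round each coordinate of the state to $n^{-10}\Z\cap[-n,n]$ at every step. Call the output $\widetilde{\mathbf Z}$. The innovation $\eta_i$ can be recovered from $\widetilde Z_i$ and the previous rounded state. The law $\QQ^n$ of $\widetilde{\mathbf Z}$ is therefore observation-driven, with at most $(3n^{11})^{m+1}\le\exp(C\log^3n)$ states.

Let $q$ and $p'$ be the densities of $\widetilde{\mathbf Z}$ and $\mathbf Z'$. Both $q(\widetilde{\mathbf Z})$ and $p'(\mathbf Z')$ equal $\prod_i(2\pi\varsigma_i^2)^{-1/2}e^{-\eta_i^2/2}$. Outside an event of probability $n^{-2}$, no clipping occurs, $|\mathbf Z'|\le n$ and $|\widetilde{\mathbf Z}-\mathbf Z'|\le n^{-8}$. Then
\[
\Big|\log\frac{p'(\widetilde{\mathbf Z})}{q(\widetilde{\mathbf Z})}\Big|=\Big|\log\frac{p'(\widetilde{\mathbf Z})}{p'(\mathbf Z')}\Big|\le Cn^{-5}.
\]
Hence $\TV(\widetilde{\mathbf Z},\mathbf Z')=\E\big(1-p'(\widetilde{\mathbf Z})/q(\widetilde{\mathbf Z})\big)_+\le Cn^{-2}$, which proves (ii). \qed

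\begin{thebibliography}{HJMS24}

\bibitem[AE19]{AE} E.~Abi Jaber and O.~El Euch. Multifactor approximation of rough volatility models. \emph{SIAM J. Financial Math.} 10, 2019.

\bibitem[BB21]{BB1} C.~Bayer and S.~Breneis. Markovian approximations of stochastic Volterra equations with the fractional kernel. arXiv:2108.05048.

\bibitem[BB23]{BB2} C.~Bayer and S.~Breneis. Weak Markovian approximations of rough Heston. arXiv:2309.07023.

\bibitem[BDK15]{BDK} A.~Beskos, J.~Dureau and K.~Kalogeropoulos. Bayesian inference for partially observed stochastic differential equations driven by fractional Brownian motion. \emph{Biometrika} 102, 2015.

\bibitem[CC98]{CC} P.~Carmona and L.~Coutin. Fractional Brownian motion and the Markov property. \emph{Electron. Commun. Probab.} 3, 1998.

\bibitem[CF04]{CF} L.~Calvet and A.~Fisher. How to forecast long-run volatility: regime switching and the estimation of multifractal processes. \emph{J. Financ. Econom.} 2, 2004.

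\bibitem[CFF02]{CFF} F.~Comets, R.~Fern\'andez and P.~Ferrari. Processes with long memory: regenerative construction and perfect simulation. \emph{Ann. Appl. Probab.} 12, 2002.

\bibitem[CHL+22]{CHLRS} C.~Chong, M.~Hoffmann, Y.~Liu, M.~Rosenbaum and G.~Szymanski. Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.

\bibitem[CM25]{CM} C.~Chong and F.~Mies. Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

\bibitem[Cox81]{Cox} D.~R.~Cox. Statistical analysis of time series: some recent developments. \emph{Scand. J. Statist.} 8, 1981.

\bibitem[CV12]{CV} A.~Chronopoulou and F.~Viens. Estimation and pricing under long-memory stochastic volatility. \emph{Ann. Finance} 8, 2012.

\bibitem[DI01]{DI} F.~Diebold and A.~Inoue. Long memory and regime switching. \emph{J. Econometrics} 105, 2001.

\bibitem[FS99]{FS} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29, 1999.

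\bibitem[GH07]{GH} A.~Gloter and M.~Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 2007.

\bibitem[GJR18]{GJR} J.~Gatheral, T.~Jaisson and M.~Rosenbaum. Volatility is rough. \emph{Quant. Finance} 18, 2018.

\bibitem[HJMS24]{HJMS} B.~Horvath, A.~Jacquier, A.~Muguruza and A.~S{\o}jmark. Functional central limit theorems for rough volatility. \emph{Finance Stoch.} 28, 2024.

\bibitem[JS03]{JS} J.~Jacod and A.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem[Kal90]{Kal} S.~Kalikow. Random Markov processes and uniform martingales. \emph{Israel J. Math.} 71, 1990.

\bibitem[LA09]{LA} W.~L\"ohr and N.~Ay. On the generative nature of prediction. \emph{Adv. Complex Syst.} 12, 2009.

\bibitem[LAN26]{LAN26} \emph{Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise}. arXiv:2612.36936.

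\bibitem[LE17]{LEG} C.~T.~Li and A.~El Gamal. Distributed simulation of continuous random variables. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem[MST99]{MST} Y.~Meyer, F.~Sellan and M.~Taqqu. Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion. \emph{J. Fourier Anal. Appl.} 5, 1999.

\bibitem[NMW99]{NMW} I.~Norros, P.~Mannersalo and J.~Wang. Simulation of fractional Brownian motion with conditionalized random midpoint displacement. \emph{Adv. Perform. Anal.} 2, 1999.

\bibitem[Son26]{Song} Y.~Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

\bibitem[ST23]{ST} G.~Szymanski and T.~Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.

\bibitem[Szy22]{Szy} G.~Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

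\bibitem[TW14]{TW} L.~N.~Trefethen and J.~A.~C.~Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56, 2014.

\end{thebibliography}

\end{document}
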